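\documentclass[10pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\hub}{hub}
\DeclareMathOperator{\avg}{avg}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\calC}{\mathcal C}
\newcommand{\calA}{\mathcal A}
\newcommand{\calF}{\mathcal F}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Sharp Distortion Thresholds for Clustering Coresets of Linear Size}
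\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Experiments with clustering coresets often keep a fixed number of points per cluster, whereas the dimension-free guarantees ask for $k\log k$ points or more. We determine what $O(k)$ points can guarantee for Euclidean $k$-means and $k$-median. The answer is a sharp threshold on the distortion, the largest factor by which the compression misjudges the cost of a solution.

For $k$-means, the threshold is $3$ if the compression consists of input points and $\sqrt3$ if it may use arbitrary points. Above the threshold, $O(k)$ points suffice in every dimension. Below it, $k\log^{1-o(1)}k$ points are necessary, which nearly matches the known upper bound. In terms of $\eps$-coresets, the two transitions occur at $\eps=4/5$ and $\eps=1/2$. For $k$-median, the thresholds are $\sqrt3$ for input points and $3^{1/4}$ for arbitrary points with one extra coordinate. A stratified form of sensitivity sampling attains the threshold for input points, and an average of several clusterings attains the other.
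\end{abstract}

\section{Introduction}

Anyone who compresses a dataset before clustering it has to decide how many points to keep. In practice the answer is a small multiple of the number of clusters $k$. In their study of fast compression methods, Draganov, Saulpic and Schwiegelshohn~\cite{DSS24} keep $m=40k$ or $m=80k$ points and call the multiple the \emph{$m$-scalar}. They score each method by its \emph{distortion} on a computed solution, which is the factor by which the costs on the compressed and original data disagree. A distortion above $5$ counts as a failure.

Theory has little to say about this regime. For a fixed error $\eps$, a coreset of size $O(k\log k)$ exists in any dimension~\cite{CSS21}, so the guarantee needs an $m$-scalar that grows with $k$. The optimal size is known up to polylogarithmic factors~\cite{HLW24,HHLX26}, but those are the factors at stake here. Nor can they be ignored. On $k$ locations of equal weight, sensitivity sampling is uniform, and $40k$ independent draws miss a location with probability tending to $1$. The distortion is then infinite. This leads to the following question: \textit{What is the smallest distortion that a constant $m$-scalar can guarantee, for every dataset and every $k$?}

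\paragraph{Our contributions}
We answer the question for both kinds of compression compared in~\cite{DSS24}. Samplers, such as Fast-Coresets, return reweighted input points. Aggregating methods, such as BICO, may return new points. The two kinds have different limits, shown in Table~\ref{tbl:main}.

\begin{table}[h]
\centering
\begin{tabular}{lcccc}
\toprule
& \multicolumn{2}{c}{Input points} & \multicolumn{2}{c}{Arbitrary points}\\
& distortion & $\eps$ & distortion & $\eps$\\
\midrule
$k$-means & $3$ & $4/5$ & $\sqrt3$ & $1/2$\\
$k$-median & $\sqrt3$ & $1/2$ & $3^{1/4}$ & $2-\sqrt3$\\
\bottomrule
\end{tabular}
\caption{The worst-case size is $\Theta(k)$ above these values and $k\log^{1-o(1)}k$ below them. For $k$-median, arbitrary points may use one extra coordinate.}
\label{tbl:main}
\end{table}

In more detail:
\begin{itemize}
\item We show that stratified sensitivity sampling approaches the first threshold as the $m$-scalar grows, uniformly in $k$, the dimension and the dataset. The analysis takes no union bound over solutions.
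\item We show that averaging a constant number of clusterings approaches the second threshold. For $k$-means this only needs calls to a clustering solver, and it shows that every dataset has a compression with $40k$ centroids, an additive constant, and distortion below $1.75$.
\item We construct a dataset on which beating either threshold takes $k\log^{1-o(1)}k$ points. Hence, for $k$-means with $1/2<\eps<4/5$, coresets of input points must be almost a factor $\log k$ larger than coresets of arbitrary points.
\end{itemize}

\section{Preliminaries and Related Work}

\subsection{On Compressions and Their Distortion}

A dataset is a finite multiset $P\subset\R^d$ with positive weights $w_p$, and $w(X)$ is the total weight of $X$. A \emph{solution} is a non-empty set $\calC\subset\R^d$ of at most $k$ centers. Its cost is
\[
\cost(P,\calC)=\sum_{p\in P}w_p\dist(p,\calC)^z,
\]
where $z=1$ gives $k$-median and $z=2$ gives $k$-means. The minimum cost is $\opt$. We assume $\opt>0$, since otherwise $k$ points represent $P$ exactly. Throughout, $[x]_+=\max(x,0)$ and
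\[
K=3^{z/2}.
\]

\begin{definition}
A \emph{compression} of $P$ is a finite, positively weighted set $\Omega\subset\R^{d+1}$, where we identify $\R^d$ with $\R^d\times\{0\}$. It is a \emph{sample} if its points belong to $P$. It has \emph{distortion} at most $D$ if every solution $\calC\subset\R^d$ satisfies
\[
\cost(P,\calC)/D\le\cost(\Omega,\calC)\le D\cdot\cost(P,\calC).
\]
\end{definition}

The experiments of~\cite{DSS24,SS22} evaluate this ratio on particular solutions, while we take the worst one. After rescaling the weights, the $\eps$-coreset guarantee $\cost(\Omega,\calC)\in(1\pm\eps)\cost(P,\calC)$ is the same as distortion at most $\sqrt{(1+\eps)/(1-\eps)}$.

The extra coordinate follows Sohler and Woodruff~\cite{SW18}. For $k$-means it only adds a constant to every cost, as in~\cite{FSS20}, and Lemma~\ref{lem:offset} removes it. Our main result is the following.

\begin{theorem}\label{thm:main}
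Let $D^*=K$ for samples and $D^*=\sqrt K$ for general compressions. Fix $D>1$.
\begin{enumerate}
\item If $D>D^*$, every dataset has a compression of that kind with distortion at most $D$ and size $O(k)$. For $k$-means it can be taken inside $\R^d$.
\item If $D<D^*$, then for every large $k$ there is a dataset of dimension $O(\log k)$ on which every such compression has size at least $k\log k/(\log\log k)^{O(1)}$.
\end{enumerate}
The hidden constants depend only on $D$.
\end{theorem}

\subsection{Other Bounds on Coreset Size}

For fixed $\eps$, Cohen-Addad, Saulpic and Schwiegelshohn~\cite{CSS21} give Euclidean $\eps$-coresets of size $O(k\log k)$, which are samples if the initial centers are input points. Part 2 of Theorem~\ref{thm:main} is therefore tight up to the $\log\log k$ factors. The lower bounds $\Omega(k\eps^{-2})$ of~\cite{CLSS22} and $\Omega(k\eps^{-z-2})$ of~\cite{HLW24} were recently extended by Hu, Huang, Li and Xu~\cite{HHLX26}. They obtain the optimal sample size $\tilde\Theta(k\eps^{-2}\min(k^{z/(z+2)},\eps^{-z}))$ for all $k$ and $\eps$. For fixed $\eps$, none of these lower bounds exceeds $O(k)$.

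The success of small coresets in practice has been explained by assuming well-clusterable data~\cite{BCPSS24,CK26} or by weakening the guarantee. Closest to our motivation, Prabhu, Schwiegelshohn and Shyam~\cite{PSS26} show that $\tilde O(k\eps^{-3})$ points preserve the approximation ratio of $k$-means algorithms. For their notion, they also find a threshold at which the size stops depending on $|P|$ in general metrics. We keep all datasets and all solutions, and we let the distortion vary. The folklore result in this direction replaces $P$ by the $k$ centroids of an optimal $k$-means solution, together with its cost. As we recall in Section~\ref{sec:upper}, this gives distortion $\sqrt5$.

\subsection{Techniques We Build On}

Our sampler combines sensitivity sampling~\cite{FL11} with the rings of Chen~\cite{Chen09}. Treating inner and outer points separately follows~\cite{CSS21}. The analysis uses a ghost sample~\cite{VC71} and the fact that mixed strategies can be sparsified by sampling~\cite{LY94}. The constant $3$ was suggested to us by the Markov type of Hilbert space~\cite{Ball92}: three steps of a stationary reversible walk have at most three times the mean squared length of one step. The feedback of residuals in Algorithm~\ref{alg:avg} resembles herding~\cite{Welling09}.

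The lower bound uses a coset of a BCH code that contains many light words. This device comes from hardness proofs for codes and lattices~\cite{DMS03,Khot05}. Embeddings of incidence structures with a distance gap also appear in hardness proofs for clustering~\cite{CK19}.

\section{Linear-Size Coresets}\label{sec:upper}

\paragraph{Technical Preview.}
Consider $k$-means, and replace each cluster of an optimal solution by its centroid and its variance. This never underestimates a cost. Let $r_p$ be the offset of $p$ from its centroid, and let $e_p$ be its offset from its center in a solution $\calC$. The estimate is at most
\[
\sum_p w_p\left(\|e_p-r_p\|^2+\|r_p\|^2\right)=\sum_p w_p\left(\|e_p\|^2+2\|r_p\|^2-2\ip{r_p}{e_p}\right)\le5\cost(P,\calC).
\]
Without the inner product, the factor would be $3$. We show that a mixture of a constant number of clusterings achieves this factor for all solutions at once. The error is one-sided, so rescaling gives distortion $\sqrt3$.

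For samples, the mixture appears only in the analysis. We build it on the union of two independent samples. Its clusters are few, so they are split almost evenly between the two. It follows that either sample costs at most about three times the other. The error is now two-sided, and the distortion is $3$.

\paragraph{Formal Results.}
Let $\delta>0$ be smaller than a suitable absolute constant, with $1/\delta$ an integer. Let $Q$ be a weighted set and $\calA$ a solution. Suppose that each $p\in Q$ has a \emph{radius} $\rho_p\ge\dist(p,\calA)$ that is an integer power of two, and put $R(Q)=\sum_{p\in Q}w_p\rho_p^z$.

\begin{definition}
A \emph{grouping} of $Q$ chooses at most $2k/\delta$ \emph{hubs} in $\R^d$ and assigns each $p$ to one of them, so that $\|p-\hub(p)\|\le3\rho_p$. Let $M_p$ be the weighted mean of $\rho^z$ over the points assigned to $\hub(p)$. We call $p$ \emph{inner} if $\rho_p^z<\delta M_p$ and \emph{outer} if $\rho_p^z>M_p/\delta$. The grouping partitions the remaining points into at most $k/\delta^3$ \emph{groups}, each with a common hub and a common radius.
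\end{definition}

For $p$ in a group, let $y_p$ be the weighted centroid of the group, and let $h_p^2$ be the weighted mean of the group's squared distances to $y_p$. For inner and outer points, let $y_p=\hub(p)$ and $h_p=\|p-y_p\|$. In all cases $\|p-y_p\|\le6\rho_p$ and $h_p\le3\rho_p$. The distance from $(y_p,h_p)\in\R^{d+1}$ to a solution is
\[
\lambda_p(\calC)=\sqrt{\dist(y_p,\calC)^2+h_p^2}.
\]
Both upper bounds rest on the next lemma.

\begin{lemma}\label{lem:mix}[Proof in Section~\ref{app:mix}]
There are $T=\delta^{-2}$ groupings of $Q$, with distances $\lambda^1_p,\dots,\lambda^T_p$, such that every solution $\calC$ satisfies
\[
\sum_{p\in Q}w_p\Big[\frac1T\sum_{i=1}^T\lambda_p^i(\calC)^z-K\dist(p,\calC)^z\Big]_+=O(\sqrt\delta)\,R(Q).
\]
\end{lemma}

We choose radii for $P$ as follows. Let $\calA$ be an $O(1)$-approximation, with centers $a_j$ and non-empty clusters $P_j$. Set
\[
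\Delta_j=\frac{\cost(P_j,\calA)}{w(P_j)}+\frac{\cost(P,\calA)}{w(P)}.
\]
For $p\in P_j$, let $\rho_p$ be the least power of two with $\rho_p^z\ge\max(\dist(p,\calA)^z,\Delta_j)$. Then $\rho_p^z\le4(\dist(p,\calA)^z+\Delta_j)$, so
\begin{equation}\label{eq:R}
R(P_j)\le8\Delta_jw(P_j)\qquad\text{and}\qquad R:=R(P)\le16\cost(P,\calA)=O(\opt).
\end{equation}
Keeping one point for each group then gives the bound for general compressions.

\begin{corollary}\label{cor:agg}[Proof in Section~\ref{app:agg}]
Every dataset has a compression of size $O(k/\delta^5)$ and distortion at most $\sqrt K+O(\sqrt\delta)$.
\end{corollary}

\subsection{Stratified Sensitivity Sampling}

Algorithm~\ref{alg:sample} fixes in advance how many points it draws from each ring of each cluster. In particular, it never misses a cluster.

\begin{algorithm}[h]
\caption{Stratified-Coreset$(P,\calA,\delta)$}\label{alg:sample}
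\begin{algorithmic}[1]
\State Compute the radii $\rho_p$ and set $m=k/\delta^6$.
\State Split each $P_j$ into strata. The points with $\rho_p^z>\Delta_j/\delta$ form its \emph{tail}. The other points form one \emph{ring} for each value of the radius.
\For{each non-empty stratum $X$}
\State Draw $m_X=\lceil mR(X)/R\rceil$ points of $X$ independently, choosing $p$ with probability $w_p\rho_p^z/R(X)$.
\State Give each drawn point $p$ the weight $v_p=R(X)/(m_X\rho_p^z)$.
\EndFor
\State \textbf{Output:} the weighted multiset $\Omega$ of drawn points.
\end{algorithmic}
\end{algorithm}

Each cluster has $O(\log(1/\delta))$ strata, so $|\Omega|=O(k/\delta^6)$. The weights give $\E\cost(\Omega,\calC)=\cost(P,\calC)$ for every $\calC$. The algorithm accepts weighted input. It can therefore be run on a Fast-Coreset~\cite{DSS24}, where finding $\calA$ takes time independent of $|P|$.

\begin{lemma}\label{lem:two}[Proof in Section~\ref{app:two}]
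Let $\Omega$ and $\Omega'$ be independent outputs of Algorithm~\ref{alg:sample}. There is a random variable $\xi\ge0$ with $\E\xi=O(\sqrt\delta)\opt$ such that, simultaneously for all solutions $\calC$,
\[
\cost(\Omega',\calC)\le K\cost(\Omega,\calC)+O(\delta^{1/4})\cost(P,\calC)+\xi.
\]
\end{lemma}

This one inequality yields both sides of the guarantee.

\begin{theorem}\label{thm:sample}
With probability $1-O(\delta^{1/4})$, Algorithm~\ref{alg:sample} returns a sample of distortion at most $K+O(\delta^{1/4})$.
\end{theorem}
\begin{proof}
Take expectations in Lemma~\ref{lem:two}, first given $\Omega$ and then given $\Omega'$. For all $\calC$,
\begin{align*}
(1-O(\delta^{1/4}))\cost(P,\calC)&\le K\cost(\Omega,\calC)+\E[\xi\mid\Omega],\\
\cost(\Omega',\calC)&\le(K+O(\delta^{1/4}))\cost(P,\calC)+\E[\xi\mid\Omega'].
\end{align*}
By Markov's inequality, each conditional expectation is at most $\delta^{1/4}\opt$ with probability $1-O(\delta^{1/4})$. The claim follows because $\Omega$ and $\Omega'$ have the same distribution.
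\end{proof}

\subsection{Averaging \texorpdfstring{$k$}{k}-means Solutions}

Corollary~\ref{cor:agg} is an existence statement. For $k$-means there is a direct construction with small constants. It repeatedly clusters a copy of the data that has been shifted by the residuals of the other clusterings (Algorithm~\ref{alg:avg}).

\begin{proposition}\label{prop:avg}[Proof in Section~\ref{app:avg}]
Suppose a solver partitions any input into at most $k'$ parts, whose cost around their centroids is at most $\alpha\ge1$ times the optimal $k$-means cost. For $T\ge5$, we can use $O(T^4)$ calls to the solver to find a compression of size at most $Tk'$ such that, for all $\calC$,
\[
\cost(P,\calC)\le\cost(\Omega,\calC)\le\Big(1+2\alpha\,\frac{T-3}{T-4}\Big)\cost(P,\calC).
\]
\end{proposition}

With an exact solver and $T=40$, rescaling gives $40k$ points and distortion at most $\sqrt{55/18}<1.75$. On unweighted data, the solver of Hsu and Telgarsky~\cite{HT16} has $\alpha=1+\delta$ and $k'=O(k\log(1/\delta))$, and it runs in polynomial time for fixed $\delta$. With it, we get distortion $\sqrt3+O(\delta)$ and size $O(k\delta^{-1}\log(1/\delta))$ in polynomial time.

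\section{The Price of Crossing the Threshold}\label{sec:lower}

\paragraph{Overview of the Approach.}
We build an incidence structure of \emph{sites} and \emph{lines}. The lines are the data points and the sites are candidate centers. A line costs about $1$ if the solution contains one of its sites, and at least about $K$ otherwise.

Given a small compression, we mark the sites nearest to each of its points. One solution meets almost every line and yet avoids most of the marked sets. Another meets every marked set and almost no line. The first is $K$ times cheaper, but the compression sees no saving. If the compression is a sample, a third solution makes it err by a factor $K$ in the wrong direction.

\subsection{Building the Dataset}

The parameters below are local to this section, logarithms are in base two, and $k$ is sufficiently large.

\begin{lemma}\label{lem:instance}
Fix $1<\kappa<K$. There is an integer $t$ with $\log\log k\le t\le(\log\log k)^{O(1)}$ for which the following holds. Put
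\[
\eta=t^{-2},\qquad u=\lfloor\eta\log k\rfloor,\qquad q=2^{ut}.
\]
For some $N\in[\eta k/8,\eta k/4]$, there are $qN$ sites and $n=uN$ sets of sites, called lines, such that:
\begin{enumerate}
\item each line has $q$ sites, each site is on $u$ lines, and two lines share at most one site;
\item sites and lines are represented by points of $\R^{O(\log k)}$, and the $z$-th power of the distance between a site $c$ and a line $\ell$ is at most $1$ if $c\in\ell$ and lies in $[\kappa,t]$ otherwise.
\end{enumerate}
\end{lemma}
\begin{proof}
Choose an integer $j$ with $\big(\frac{3j-1}{j+1}\big)^{z/2}>\kappa$. Let $g=\lceil\log\log k\rceil$, $\tau=jg$ and $s=(j+1)g$. Let $t$ be the least number of the form $2^a-1$ that is at least $(2s)^{j+1}$.

The binary BCH code of length $t$ and designed distance $2\tau+1$ is a linear code $\mathcal B\subset\F_2^t$. It has at most $(t+1)^\tau$ cosets, and its non-zero words have weight greater than $2\tau$~\cite{MS77}. Some coset therefore contains at least
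\[
\frac{\binom ts}{(t+1)^\tau}\ge\frac{(t/s)^s}{(2t)^\tau}=\Big(\frac{t}{2^js^{j+1}}\Big)^g\ge2^g\ge u
\]
words of weight $s$. Let $S_1,\dots,S_u$ be the supports of $u$ of them. The union $\mathcal B'$ of $\mathcal B$ and this coset is again a linear code.

The sites are the binary matrices with $ut$ rows, all of which lie in $\mathcal B'$. They form a group $H$ with $|H|\le2^{ut^2}\le k$. Let $V_a\subset H$ consist of the $q$ matrices in which every row is $0$ or $\mathbf 1_{S_a}$. The lines are the cosets of $V_1,\dots,V_u$. These subgroups pairwise meet in $\{0\}$, which gives property 1. Since $|H|/q\le\eta k/8$, a suitable number of disjoint copies brings $N$ into the required range.

In each copy, take new orthonormal vectors $\mathbf e_{i,x}$ for $1\le i\le t$ and $x\in\F_2^{ut}$. Represent a site $c$ with columns $c_1,\dots,c_t$ by $\sum_i\mathbf e_{i,c_i}$. Represent the line $\ell=c+V_a$ by $\sum_{i\notin S_a}\mathbf e_{i,c_i}$, which does not depend on the choice of $c\in\ell$. The squared distance from $\ell$ to a site $c'$ of the same copy is
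\[
s+2\,|\{i\notin S_a:c_i\ne c'_i\}|.
\]
This equals $s$ if $c'\in\ell$. Otherwise $c-c'$ has a row $x\notin\{0,\mathbf 1_{S_a}\}$. One of $x$ and $x+\mathbf 1_{S_a}$ is then a non-zero word of $\mathcal B$, so $x$ has at least $2\tau-s$ ones outside $S_a$. The squared distance is thus at least $4\tau-s=\frac{3j-1}{j+1}s$ and at most $2t$. Across copies it is $2t-s$, which obeys the same bounds.

There are $k^{O(1)}$ sites and lines. By the Johnson--Lindenstrauss lemma~\cite{JL84}, they embed in dimension $O(\log k)$ with distances preserved up to any fixed factor greater than $1$. Rescaling gives property 2.
\end{proof}

Our dataset $P$ consists of the $n$ lines, each with weight $1$.

\subsection{From a Small Compression to Misjudged Solutions}

Let $\calF$ be an indexed family of sets of sites. A site $c\in\ell$ is \emph{good} for the line $\ell$ if it lies in at most $u$ sets of $\calF$, and each of those sets meets $\ell$ in fewer than $q^{2/3}$ sites. The next lemma covers lines while avoiding $\calF$.

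\begin{lemma}\label{lem:avoid}
There is a random set $\calC$ of sites with $\E|\calC|\le k/4$ that has the following two properties. Each set of $\calF$ meets $\calC$ with probability at most $\eta$. Each line with at least $q/2$ good sites misses $\calC$ with probability at most $4\eta$.
\end{lemma}
\begin{proof}
Open each set of $\calF$ independently with probability $\eta$. If a site lies in exactly $i\le u$ sets and all of them are open, add it to $\calC$ using an independent coin of bias $\eta^{-i-1}/q$. Add no other sites. The bias is at most $t^{2u+2}/q\le q^{-3/4}$.

Each site in at most $u$ sets is chosen with overall probability $1/(\eta q)$, so $\E|\calC|\le N/\eta\le k/4$. A set of $\calF$ can meet $\calC$ only if it is open.

Take a line with at least $q/2$ good sites, and let $X$ count the chosen ones. Then $\E X\ge1/(2\eta)$. Two sites that share no set of $\calF$ are chosen independently. A good site $c$ shares a set with at most $uq^{2/3}$ other sites $c'$ of the line, and for each of them $\Pr[c,c'\in\calC]\le q^{-3/4}\Pr[c\in\calC]$. Hence $\operatorname{Var}X\le(1+uq^{-1/12})\E X\le2\E X$. Chebyshev's inequality gives $\Pr[X=0]\le2/\E X\le4\eta$.
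\end{proof}

Now fix a non-empty compression $\Omega$ with at most $\eta^3n$ points and weights $v_y$. For $y\in\Omega$, let $F_y$ be the set of the $q/\eta^2$ sites nearest to $y$, with ties broken arbitrarily. Let $d_y$ be the largest distance from $y$ to a site of $F_y$, and put $W=\sum_yv_yd_y^z$.

\begin{lemma}\label{lem:cheap}
Some solution $\calC_1$ has $\cost(P,\calC_1)\le(1+o(1))n$ and $\cost(\Omega,\calC_1)\ge(1-o(1))W$.
\end{lemma}
\begin{proof}
Take $\calF=(F_y)_{y\in\Omega}$, so that $\sum_y|F_y|\le\eta nq$. We count the pairs $c\in\ell$ for which $c$ is not good for $\ell$. At most $\eta nq/u$ sites lie in more than $u$ sets, and they account for at most $\eta nq$ pairs.

Call a line \emph{heavy} for $y$ if it meets $F_y$ in at least $q^{2/3}$ sites. Consider $i\le q^{2/3}$ heavy lines whose intersections with $F_y$ have sizes summing to $I$. Two lines share at most one site, so $|F_y|\ge I-i^2/2\ge I/2$. For $i=\lfloor q^{2/3}\rfloor$ this would contradict $|F_y|=qt^4$. There are thus fewer heavy lines than that, and the inequality applies to all of them together. So $y$ accounts for at most $2|F_y|$ further pairs.

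In total at most $3\eta nq$ pairs are not good, so at most $6\eta n$ lines have fewer than $q/2$ good sites. The random set of Lemma~\ref{lem:avoid} therefore misses at most $10\eta n$ lines in expectation. By three applications of Markov's inequality, some outcome $\calC_1$ has at most $k$ sites, misses at most $40\eta n$ lines, and satisfies
\[
\sum_{y:\,F_y\cap\calC_1\ne\emptyset}v_yd_y^z\le4\eta W.
\]
Then $\cost(P,\calC_1)\le n+40\eta nt=(1+o(1))n$. If $F_y$ misses $\calC_1$, then $\dist(y,\calC_1)\ge d_y$. Hence $\cost(\Omega,\calC_1)\ge(1-4\eta)W$.
\end{proof}

\begin{lemma}\label{lem:dear}
Some solution $\calC_2$ has $\cost(P,\calC_2)\ge(1-o(1))\kappa n$ and $\cost(\Omega,\calC_2)\le W$. If $\Omega$ is a sample, some solution $\calC_3$ has $\cost(P,\calC_3)\ge(1-o(1))\kappa n$ and $\cost(\Omega,\calC_3)\le(1+o(1))W/\kappa$.
\end{lemma}
\begin{proof}
Choose each site independently with probability $\eta/q$, and then add one site from each $F_y$ that was missed. Since $u\le2^t$, the expected number of sites is at most $\eta N+\eta^3uNe^{-1/\eta}\le2\eta N$. Let $\calC_2$ be an outcome of at most this size. It meets every $F_y$ and at most $2\eta n$ lines, which gives both bounds.

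Suppose that $\Omega$ is a sample of total weight $v(\Omega)$. Each $y\in\Omega$ is a line, and $|F_y|>q$, so $F_y$ contains a site off that line. Hence $W\ge\kappa v(\Omega)$. Apply Lemma~\ref{lem:avoid} to the family of lines outside $\Omega$. Every site of a line in $\Omega$ is good for that line. By Markov's inequality, some outcome $\calC_3$ has at most $k$ sites, meets at most $4\eta n$ lines outside $\Omega$, and misses lines of $\Omega$ of total weight at most $16\eta v(\Omega)$. Thus $\cost(P,\calC_3)\ge(1-5\eta)\kappa n$ and $\cost(\Omega,\calC_3)\le(1+16\eta t)v(\Omega)$.
\end{proof}

Comparing these solutions gives the lower bound.

\begin{theorem}\label{thm:lower}
Every compression of $P$ with at most $\eta^3n$ points has distortion at least $\sqrt\kappa-o(1)$. Every sample of that size has distortion at least $\kappa-o(1)$. Moreover, $\eta^3n=\Omega(k\log k/t^{10})$.
\end{theorem}
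\begin{proof}
Suppose that the distortion is at most $D$. Lemma~\ref{lem:cheap} gives $W\le(1+o(1))Dn$. The solution $\calC_2$ gives $\kappa n\le(1+o(1))DW$, so $D^2\ge\kappa-o(1)$. For a sample, $\calC_3$ gives $\kappa^2n\le(1+o(1))DW$, so $D^2\ge\kappa^2-o(1)$. Finally, $\eta^3n\ge\eta^4uk/8$.
\end{proof}

Taking $\kappa$ close to $K$ proves part 2 of Theorem~\ref{thm:main}. Part 1 follows from Corollary~\ref{cor:agg}, Theorem~\ref{thm:sample} and Lemma~\ref{lem:offset}.

\section{Conclusion}

A constant $m$-scalar supports a worst-case guarantee, and the limit of that guarantee is now known. For $k$-means, a stratified sampler can promise distortion close to $3$ and an aggregating method can promise distortion close to $\sqrt3$. Any better promise needs an $m$-scalar of almost $\log k$.

These results are theoretical, and our constants for sampling are too large to say anything about $m=40k$. We leave open the size needed exactly at the thresholds, and whether the $\log\log k$ factors can be removed. For $k$-median, we do not know whether arbitrary points reach $3^{1/4}$ without the extra coordinate.

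\section{Deferred Proofs, Pseudo-Code, and an Extension}

We first record how inner and outer points behave in any grouping of $Q$. By definition,
\begin{equation}\label{eq:inner}
\sum_{p\text{ inner}}w_p\rho_p^z\le\delta R(Q).
\end{equation}
By Markov's inequality, the outer points of a hub carry at most a $\delta$ fraction of its weight. Hence
\[
\sum_{p\text{ outer}}w_p\dist(\hub(p),\calC)^z\le\delta\sum_{p\in Q}w_p\dist(\hub(p),\calC)^z=O(\delta)(\cost(Q,\calC)+R(Q)).
\]
For $a,b\ge0$ we have $(a+b)^z\le(1+\sqrt\delta)a^z+2b^z/\sqrt\delta$. Apply this with $a=h_p\le3\rho_p$ and $b=\dist(\hub(p),\calC)$. Every set $X$ of outer points then satisfies
\begin{equation}\label{eq:outer}
\cost(X,\calC)\le\sum_{p\in X}w_ph_p^z+O(\sqrt\delta)(\cost(Q,\calC)+R(Q)).
\end{equation}

\subsection{Proof of Lemma~\ref{lem:mix}}\label{app:mix}

For a grouping, put $r_p=p-y_p$ and $s_p=(\|r_p\|^2+h_p^2)/2$. Then $\|r_p\|\le6\rho_p$ and $0\le s_p\le23\rho_p^2$. For a solution $\calC$, let $e_p$ be $p$ minus its nearest center. We have
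\begin{equation}\label{eq:phi}
\lambda_p(\calC)^2\le\|e_p-r_p\|^2+h_p^2=3\|e_p\|^2+2\phi_p,\qquad\text{where }\ \phi_p=s_p-\ip{r_p}{e_p}-\|e_p\|^2.
\end{equation}
Let $\pi_p=w_p\rho_p^z/R(Q)$, so that $\sum_p\pi_p=1$. Consider a game in which we choose a grouping and an adversary chooses a solution $\calC$ and a subset $U\subseteq Q$. We pay $\sum_{p\in U}\pi_p\phi_p/\rho_p^2$.

\paragraph{Answering a mixed strategy.}
Fix a finitely supported distribution of pairs $(\calC,U)$. We find a grouping whose expected payment is at most $13\delta$. Let
\[
Z_p=\Pr[p\in U],\qquad\mu_p=\E[e_p\mid p\in U],\qquad\nu_p=\E[\|e_p\|^2\mid p\in U],
\]
with $\mu_p=0$ and $\nu_p=0$ if $Z_p=0$. The expected payment is
\begin{equation}\label{eq:pay}
\sum_p\frac{\pi_p}{\rho_p^2}Z_p\big(s_p-\ip{r_p}{\mu_p}-\nu_p\big).
\end{equation}
Draw $1/\delta$ independent pairs $(\calC_i,U_i)$, and take $\calA\cup\bigcup_i\calC_i$ as the hubs. Write $x_p=p-\hub(p)$ for the following assignment.

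If $\|\mu_p\|\ge2\rho_p$, assign $p$ to its nearest center in $\calA$. Then $\|x_p\|\le\rho_p$ and $\|x_p-\mu_p/2\|^2\le\|\mu_p\|^2\le\nu_p$.

Otherwise, assign $p$ to the hub nearest to $p-\mu_p/2$. Since $\calA$ is available, $\|x_p-\mu_p/2\|\le2\rho_p$ and $\|x_p\|\le3\rho_p$. Condition on $p$ lying in some $U_i$, and take the first such $i$. The center of $\calC_i$ nearest to $p$ has expected squared distance $\nu_p-\frac34\|\mu_p\|^2\le\nu_p$ from $p-\mu_p/2$.

In both cases,
\[
\E\big[Z_p(\|x_p-\mu_p/2\|^2-\nu_p)\big]\le4\rho_p^2Z_p(1-Z_p)^{1/\delta}\le4\delta\rho_p^2.
\]
We may therefore fix the hubs so that
\begin{equation}\label{eq:hubs}
\sum_p\frac{\pi_p}{\rho_p^2}Z_p\big(\|x_p-\mu_p/2\|^2-\nu_p\big)\le4\delta.
\end{equation}

Let $\hat Z_p$ be the least positive multiple of $\delta$ that is at least $Z_p$. Group the points that are neither inner nor outer by their hub, their radius and $\hat Z_p$. This makes $O(k\delta^{-2}\log(1/\delta))\le k/\delta^3$ groups.

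Fix a group, with common values $\rho$ and $\hat Z$, and let $\avg$ denote the weighted mean over it. With $b=\avg x_p$, we have $r_p=x_p-b$ and $\avg s_p=\avg\|x_p\|^2-\|b\|^2$. Therefore
\begin{align*}
\avg Z_p\big(s_p-\ip{r_p}{\mu_p}\big)
&\le\avg\big(\hat Z\|x_p\|^2-Z_p\ip{x_p}{\mu_p}+Z_p\ip{b}{\mu_p}-\hat Z\|b\|^2\big)\\
&\le\avg Z_p\|x_p-\mu_p/2\|^2+9\delta\rho^2.
\end{align*}
The last step uses $Z_p\le\hat Z\le Z_p+\delta$ and $\ip b{\mu_p}-\|b\|^2\le\|\mu_p\|^2/4$. For an inner or outer point, we directly have $s_p-\ip{r_p}{\mu_p}=\|x_p\|^2-\ip{x_p}{\mu_p}\le\|x_p-\mu_p/2\|^2$. Within a group, $\pi_p/\rho_p^2$ is proportional to $w_p$. Summing and using~\eqref{eq:hubs}, we find that~\eqref{eq:pay} is at most $13\delta$.

\paragraph{One mixture for all solutions.}
The payment is an affine function of the vector $(r_p,s_p)_{p\in Q}$. The closed convex hull $\mathcal K$ of these vectors, over all groupings, is compact. For any finite set of moves of the adversary, the minimax theorem gives a point of $\mathcal K$ that pays at most $13\delta$ against each of them. By compactness, one point $(\bar r,\bar s)\in\mathcal K$ does so against all moves. Let $\bar\phi_p$ be its value of $\phi_p$. Taking $U=\{p:\bar\phi_p>0\}$ shows that $\sum_p\pi_p[\bar\phi_p]_+/\rho_p^2\le13\delta$ for every $\calC$.

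\paragraph{Sparsifying the mixture.}
Everywhere on $\mathcal K$, we have $\phi_p<0$ if $\|e_p\|>9\rho_p$. So, whatever $\calC$ is, moving from $(\bar r,\bar s)$ to $(\hat r,\hat s)\in\mathcal K$ changes $[\phi_p]_+$ by at most
\[
|\hat s_p-\bar s_p|+9\rho_p\|\hat r_p-\bar r_p\|.
\]
The point $(\bar r,\bar s)$ is arbitrarily close to the mean of a distribution over groupings. Let $(\hat r,\hat s)$ be the average of $T=\delta^{-2}$ independent draws from it. By the bounds on $r_p$ and $s_p$, the displayed quantity has expectation $O(\rho_p^2/\sqrt T)=O(\delta\rho_p^2)$. Hence there are $T$ groupings whose average $\hat\phi_p$ satisfies $\sum_p\pi_p[\hat\phi_p]_+/\rho_p^2=O(\delta)$ for every $\calC$.

For $z=2$, the lemma now follows from~\eqref{eq:phi}. For $z=1$, concavity of the square root gives $\frac1T\sum_i\lambda_p^i\le\sqrt3\|e_p\|+(2[\hat\phi_p]_+)^{1/2}$. By the Cauchy--Schwarz inequality,
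\[
\sum_pw_p[\hat\phi_p]_+^{1/2}=R(Q)\sum_p\pi_p\big([\hat\phi_p]_+/\rho_p^2\big)^{1/2}=O(\sqrt\delta)R(Q).
\]
This proves the lemma. \qed

\subsection{Proof of Corollary~\ref{cor:agg}}\label{app:agg}

Apply Lemma~\ref{lem:mix} to $P$. For the $i$-th grouping, form $\Omega_i$ by replacing each of the following sets with one point of the same total weight:
\begin{itemize}
\item a group becomes its common point $(y_p,h_p)$;
\item the inner points of a hub $y$ become $(y,0)$;
\item the outer points of a hub $y$ become $(y,h)$, where $h^z$ is the weighted mean of their values $h_p^z$.
\end{itemize}
We have $\cost(\Omega_i,\calC)\le\sum_pw_p\lambda_p^i(\calC)^z$. This is immediate for groups and inner points. For outer points, it follows from the convexity of $x\mapsto(a^2+x^{2/z})^{z/2}$.

For the other direction, serve a group $G$ by the center $c$ nearest to its centroid. By Jensen's inequality, $\cost(G,\calC)\le w(G)(\avg\|p-c\|^2)^{z/2}$, and the right side is exactly the cost of its replacement. The replacement of a set of outer points costs at least their sum of $w_ph_p^z$, so~\eqref{eq:outer} applies. An inner point has $\dist(p,\calC)^z\le(1+\sqrt\delta)\dist(\hub(p),\calC)^z+2(3\rho_p)^z/\sqrt\delta$. By~\eqref{eq:inner}, the last terms have weighted sum $O(\sqrt\delta)R$. Together with~\eqref{eq:R}, this gives $\cost(\Omega_i,\calC)\ge(1-O(\sqrt\delta))\cost(P,\calC)$.

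Let $\Omega$ be the union of the $\Omega_i$, with all weights divided by $T$. It has $O(k/\delta^5)$ points. By Lemma~\ref{lem:mix}, the ratio $\cost(\Omega,\calC)/\cost(P,\calC)$ always lies between $1-O(\sqrt\delta)$ and $K+O(\sqrt\delta)$. Dividing the weights by $\sqrt K$ completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:two}}\label{app:two}

Every output of Algorithm~\ref{alg:sample} has the following properties.
\begin{enumerate}
\item[(a)] Each drawn point has $v_p\rho_p^z\le R/m$, and these values sum to $R$.
\item[(b)] The draws from a ring $X$ have equal weights that sum to $w(X)$. By~\eqref{eq:R}, the draws from the tail of $P_j$ have total weight at most $\delta R(P_j)/\Delta_j\le8\delta w(P_j)$.
\item[(c)] For every $\calC$, both $\sum_jw(P_j)\dist(a_j,\calC)^z$ and $\cost(\Omega,\calC)$ are $O(\cost(P,\calC))$. The first bound is the triangle inequality. The second then follows from (a), (b) and $\dist(p,\calC)\le\rho_p+\dist(a_j,\calC)$.
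\end{enumerate}

We generate the two samples as follows. Draw $m_X$ independent \emph{pairs} of independent points from each stratum $X$, and let $Q$ be the weighted multiset of all of them. Then toss a fair coin for each pair to decide which point goes to $\Omega$ and which to $\Omega'$. Put $\sigma_p=1$ on $\Omega'$ and $\sigma_p=-1$ on $\Omega$.

Condition on $Q$, which has $R(Q)=2R$, and apply Lemma~\ref{lem:mix} to it. The resulting groupings do not depend on the coins. For any vectors $x_p$ determined by $Q$, independence across pairs gives
\begin{equation}\label{eq:signs}
\E\Big\|\sum_p\sigma_px_p\Big\|^2\le2\sum_p\|x_p\|^2.
\end{equation}
Let $B=\delta^{-1/4}\ge3$. For a solution $\calC$ and a grouping, define the truncated costs
\[
f_p=\min(\dist(p,\calC),B\rho_p)^z,\qquad g_p=\min(\lambda_p(\calC),B\rho_p)^z.
\]

\paragraph{One group.}
Consider a group $G$ with common values $\rho,y,h,\lambda,g$. Measure its imbalance by
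\[
\xi_G=\rho^z\,\Big\|\sum_{p\in G}\sigma_pv_p\Big(1,\ \frac{p-y}{\rho},\ \frac{\|p-y\|^2}{\rho^2}\Big)\Big\|.
\]
This does not depend on $\calC$. We claim that
\begin{equation}\label{eq:group}
\sum_{p\in G\cap\Omega'}v_pf_p\le\sum_{p\in G\cap\Omega}v_pg+\sqrt\delta\sum_{p\in G}v_p\rho^z+O(\xi_G/\delta).
\end{equation}
Since $g\sum_{p\in G}\sigma_pv_p\le B^z\xi_G$, it suffices to bound $\sum_{p\in G\cap\Omega'}v_p(f_p-g)$ by the last two terms. If $\lambda\ge B\rho$, then $f_p\le g$ and we are done. Otherwise, the center $c$ nearest to $y$ has $\|y-c\|\le B\rho$. Put
\[
\psi_p=\|p-c\|^2-\lambda^2=\|p-y\|^2-h^2+2\ip{p-y}{y-c}.
\]
By the definition of $y$ and $h$, we have $\sum_{p\in G}v_p\psi_p=0$. Hence
\[
\Big|\sum_{p\in G\cap\Omega'}v_p\psi_p\Big|=\frac12\Big|\sum_{p\in G}\sigma_pv_p\psi_p\Big|=O(B\rho^{2-z}\xi_G).
\]
For $z=2$, we have $f_p-g\le\psi_p$. For $z=1$, put $\lambda'=\lambda+\sqrt\delta\rho$. The AM--GM inequality gives $\|p-c\|\le\lambda'+\psi_p/(2\lambda')$, so $f_p-g\le\sqrt\delta\rho+\psi_p/(2\lambda')$, where $\lambda'\ge\sqrt\delta\rho$. Summing proves~\eqref{eq:group} in both cases.

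\paragraph{All truncated costs.}
By~\eqref{eq:inner}, the inner points contribute at most $2B^z\delta R=O(\sqrt\delta)R$ to $\sum_{\Omega'}v_pf_p$. For outer points, let $\xi_0=|\sum_{p\text{ outer}}\sigma_pv_ph_p^z|$. By~\eqref{eq:outer}, (c) and $h_p^z\le g_p$, they contribute at most
\[
\sum_{p\in\Omega\text{ outer}}v_pg_p+\xi_0+O(\sqrt\delta)\cost(P,\calC).
\]
Adding~\eqref{eq:group} over the groups, we get
\begin{equation}\label{eq:grouping}
\sum_{p\in\Omega'}v_pf_p\le\sum_{p\in\Omega}v_pg_p+O(\sqrt\delta)\cost(P,\calC)+O\Big(\xi_0+\delta^{-1}\sum_G\xi_G\Big).
\end{equation}
Property (a) gives $\sum_{p\in Q}(v_p\rho_p^z)^2\le2R^2/m$. There are at most $k/\delta^3$ groups. So~\eqref{eq:signs} and the Cauchy--Schwarz inequality yield
\[
\E\Big[\xi_0+\sum_G\xi_G\Big]=O\Big(R\sqrt{k/(\delta^3m)}\Big)=O(\delta^{3/2}R).
\]
Let $\xi$ be the average of the last term of~\eqref{eq:grouping} over the $T$ groupings. It does not depend on $\calC$, and $\E\xi=O(\sqrt\delta)\opt$.

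For every $p$, the average of $g_p$ over the groupings is at most $Kf_p+[\frac1T\sum_i\lambda^i_p(\calC)^z-K\dist(p,\calC)^z]_+$. Indeed, either $f_p=\dist(p,\calC)^z$, or $f_p=(B\rho_p)^z\ge g_p$. Averaging~\eqref{eq:grouping} and applying Lemma~\ref{lem:mix} therefore gives
\begin{equation}\label{eq:trunc}
\sum_{p\in\Omega'}v_pf_p\le K\sum_{p\in\Omega}v_pf_p+O(\sqrt\delta)\cost(P,\calC)+\xi.
\end{equation}

\paragraph{Undoing the truncation.}
Let $\chi_p=\dist(p,\calC)^z-f_p\ge0$. Consider $p'\in\Omega'$ with $\chi_{p'}>0$, so that $\dist(p',\calC)>B\rho_{p'}$.

If $p'$ comes from a ring, its partner $p\in\Omega$ has the same weight and radius, and $\|p-p'\|\le2\rho_{p'}$. Then $\dist(p,\calC)^z\ge(1-4/B)\dist(p',\calC)^z$, so $\chi_{p'}\le\chi_p+(4/B)\dist(p',\calC)^z$.

If $p'$ comes from the tail of $P_j$, then $\dist(p',\calC)\le\rho_{p'}+\dist(a_j,\calC)$ implies $\dist(p',\calC)\le2\dist(a_j,\calC)$. By (b) and (c), such points cost $O(\delta)\cost(P,\calC)$ in total.

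Using (c) once more, we obtain $\sum_{\Omega'}v_p\chi_p\le\sum_\Omega v_p\chi_p+O(\delta^{1/4})\cost(P,\calC)$. Adding this to~\eqref{eq:trunc} proves the lemma. \qed

\subsection{Proof of Proposition~\ref{prop:avg}}\label{app:avg}

View maps $f:P\to\R^d$ as vectors, with $\ip fg=\sum_pw_p\ip{f_p}{g_p}$, and let $\mathbf p$ be the identity map. A partition of $P$ defines the orthogonal projection $\Pi$ that replaces $f$ by its weighted mean on each part. Its cost on the dataset $(f_p)_{p\in P}$ is $\|f-\Pi f\|^2$. Its \emph{residual} is always taken on the original data, as $r=\mathbf p-\Pi\mathbf p$.

\begin{algorithm}[h]
\caption{Averaged-Centroids$(P,T)$}\label{alg:avg}
\begin{algorithmic}[1]
\State Run the solver on $\mathbf p$, let $S_0$ be the cost, and make $T$ copies of its partition.
\Repeat
\State Let $r_1,\dots,r_T$ be the current residuals, and set $g_i=\frac1{\alpha(T-1)}\sum_{j\ne i}r_j$.
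\State For each $i$, run the solver on $\mathbf p+g_i/2$, and let $r_i'$ be the residual of its partition.
\State If $\|r_i'\|^2+\ip{g_i}{r_i'}<\|r_i\|^2+\ip{g_i}{r_i}-\frac{S_0}{2T^2}$ for some $i$, adopt the new partition for one such $i$.
\Until{no partition changes}
\State \textbf{Output:} for each part $G$ of each partition, the point $(y,h)$ with weight $w(G)/T$, where $y$ is the centroid of $G$ and $h^2=\cost(G,\{y\})/w(G)$.
\end{algorithmic}
\end{algorithm}

The potential $\sum_i\|r_i\|^2+\frac1{\alpha(T-1)}\sum_{i<j}\ip{r_i}{r_j}$ is non-negative, because $2\sum_{i<j}\ip{r_i}{r_j}\ge-\sum_i\|r_i\|^2$. It starts at no more than $3TS_0/2$, and each change lowers it by more than $S_0/(2T^2)$. There are thus at most $3T^3$ changes and $O(T^4)$ calls.

Serving each part by the center nearest to its centroid shows that $\cost(P,\calC)\le\cost(\Omega,\calC)$. For the other direction, let $e_p$ be $p$ minus its nearest center, so that $\|e\|^2=\cost(P,\calC)$. Put
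\[
\bar r=\frac1T\sum_ir_i,\qquad S=\frac1T\sum_i\|r_i\|^2,\qquad V=S-\|\bar r\|^2\in[0,S],\qquad Y=S-\ip{\bar r}e.
\]
Then $\cost(\Omega,\calC)\le\frac1T\sum_i\|e-r_i\|^2+S=\|e\|^2+2Y$, and it remains to bound $Y$.

Consider the last round, and let $\Pi$ belong to the partition returned on $\mathbf p+g_i/2$. On that dataset, $\calC$ costs at most $\|e+g_i/2\|^2$. Since $\Pi r_i'=0$,
\[
\|r_i\|^2+\ip{g_i}{r_i}-\frac{S_0}{2T^2}\le\|r_i'\|^2+\ip{g_i}{r_i'}\le\|(I-\Pi)(\mathbf p+g_i/2)\|^2\le\alpha\|e+g_i/2\|^2.
\]
Average over $i$, using $\alpha g_i=\bar r-(r_i-\bar r)/(T-1)$ and $S_0\le\alpha\|e\|^2$. This gives
\[
Y\le\alpha\Big(1+\frac1{2T^2}\Big)\|e\|^2-\frac{3\|\bar r\|^2}{4\alpha}+\frac V\alpha\Big(\frac1{T-1}+\frac1{4(T-1)^2}\Big).
\]
With $\theta=1/(T-2)$, the last term is at most
\[
\theta S=\theta Y+\theta\ip{\bar r}e\le\theta Y+\frac{3\|\bar r\|^2}{4\alpha}+\frac{\alpha\theta^2}3\|e\|^2.
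\]
Therefore $Y\le\alpha\frac{1+\theta^2}{1-\theta}\|e\|^2\le\alpha\frac{T-3}{T-4}\|e\|^2$. \qed

\subsection{Removing the Extra Coordinate for \texorpdfstring{$k$}{k}-means}

\begin{lemma}\label{lem:offset}
Let $z=2$. For every non-empty compression $\Omega\subset\R^{d+1}$, there is a weighted set of at most $|\Omega|+k/\delta$ points in $\R^d$ whose cost is $(1\pm O(\delta))\cost(\Omega,\calC)$ for every solution $\calC$.
\end{lemma}
\begin{proof}
Let $\Omega_0$ be the projection of $\Omega$ to $\R^d$. Then $\cost(\Omega,\calC)=\cost(\Omega_0,\calC)+\Gamma$ for a constant $\Gamma$, which we may assume is positive. Fix $y\in\Omega_0$, of weight $v$, and choose $L>2/\delta$ with $L^2\ge2\Gamma/(\delta^2v)$. For $i=1,\dots,J=k/\delta$, add to $\Omega_0$ a point $x_i$ at distance $L^i$ from $y$, with weight $\Gamma/(JL^{2i})$.

A center closer than $(1-\delta)L^i$ to $x_i$ has its distance from $y$ in $[\delta L^i,2L^i]$. These intervals are disjoint, so at most $k$ new points have such a center. The new points therefore cost at least $(1-\delta)^3\Gamma$.

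Conversely, $\dist(x_i,\calC)^2\le(1+\delta)L^{2i}+(2/\delta)\dist(y,\calC)^2$, and the new points have total weight at most $\Gamma/L^2\le\delta^2v/2$. They therefore cost at most $(1+\delta)\Gamma+\delta\cost(\Omega_0,\calC)$.
\end{proof}

\end{document}
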